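\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Operator Feller Conditions for Free CIR Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which strictly positive, time-independent operator coefficients $a,\sigma$ keep the solution of a free Cox--Ingersoll--Ross (CIR) equation strictly positive, for all times and all strictly positive initial values in a given diffuse von Neumann algebra. The answer depends on the order of the factors in the noise. For the noise $\frac12(\sqrt X\sigma\,\dd W+\dd W\sigma\sqrt X)$ the exact condition is that $4a-\varphi(\sigma^2)$ be nonnegative and nonzero, where $\varphi$ is the trace. For $X^{1/4}\sqrt\sigma\,\dd W\sqrt\sigma X^{1/4}$ no condition is needed. For the noise $\frac12(\sigma\sqrt X\,\dd W+\dd W\sqrt X\sigma)$ of Fink, Port and Schl\"uchtermann, the operator inequality $2a\ge\sigma^2$ is not sufficient, contrary to their main theorem. For this equation we find the exact condition over a II$_1$ factor, where $\sigma$ is forced to be a scalar. Over a commutative algebra we show that positivity is governed, up to a universal factor, by $\|\sigma\|\,\|a^{-1/2}\|_2+\|\sigma\|_2\,\|a^{-1/2}\|$. The main tool is a barrier principle for free It\^o processes.
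\end{abstract}

\section{Introduction}

A model for an interest rate or a variance has to produce positive values. The usual choice, made in \cite{CIR} for the short rate and in \cite{Heston} for the variance of an asset, is the stochastic differential equation (SDE)
\[
\dd x(t)=(a-bx(t))\,\dd t+\sigma\sqrt{x(t)}\,\dd B(t),\qquad x(0)>0,
\]
with $a,b,\sigma>0$ and a Brownian motion $B$. By \cite{Feller}, its solution avoids zero exactly when
\begin{equation}\label{feller}
2a\ge\sigma^2 .
\end{equation}

For several assets the variance becomes a covariance matrix, and the CIR process is replaced by the Wishart processes of \cite{Bru}. Their behavior at the boundary of the positive cone is well understood. The admissible affine coefficients are determined in \cite{CFMT}, matrix inequalities of the type \eqref{feller} which keep the process invertible are given in \cite{MPS}, and the admissible singular initial values are found in \cite{GMM}.

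Large matrices lead to free probability. Free Wishart processes were studied in \cite{CDM}, and spectral limits of general matrix diffusions in \cite{MP}. Building on the stochastic calculus of \cite{BS}, Kargin \cite{Kargin} solved free SDEs locally in time, and Wei and Yin \cite{WY} gave a Lyapunov criterion for global solutions. Both results assume locally Lipschitz coefficients, so neither decides whether a square-root equation reaches the boundary.

Fink, Port and Schl\"uchtermann \cite{FPS} introduced the \emph{non-classical free CIR equation}
\begin{equation}\label{outer}
\dd X=(a-bX)\,\dd t+\tfrac12\big(\sigma\sqrt X\,\dd W+\dd W\sqrt X\,\sigma\big),
\end{equation}
where $W$ is a free Brownian motion, $b$ is a scalar, and $a,\sigma$ are strictly positive \emph{operators}. Their \emph{classical free CIR equation} has the noise $X^{1/4}\sqrt\sigma\,\dd W\sqrt\sigma X^{1/4}$ instead. They state that both equations have global strictly positive solutions if $a,\sigma$ are functions of $X(0)$ and \eqref{feller} holds as an operator inequality. The subsequent work on \eqref{outer} that we know of \cite{SW,NPWYZ} concerns scalar coefficients. In that case $\sqrt X$ solves an equation with additive noise and singular drift $\frac12(a-\sigma^2/4)X^{-1/2}$ (see \cite{FPS,NPWYZ}), which already points to the threshold $4a=\sigma^2$. This reduction is lost when $\sigma$ is an operator, because $X(t)$ does not keep commuting with $\sigma$.

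We ask what the Feller condition is for operator coefficients, and how it depends on the position of $\sigma$ in the noise. Besides \eqref{outer} we consider, for $0<p\le\frac12$ and $0\le\theta\le1$, the equations
\begin{equation}\label{inner}
\dd X=(a-bX)\,\dd t+\tfrac12\big(X^{p}\sigma^{\theta}\,\dd W\,\sigma^{1-\theta}X^{\frac12-p}+X^{\frac12-p}\sigma^{1-\theta}\,\dd W\,\sigma^{\theta}X^{p}\big).
\end{equation}
All of them reduce formally to the CIR equation when the factors commute. The classical free CIR equation is the case $p=\frac14$, $\theta=\frac12$. We take the coefficients independent of time and require positivity for every strictly positive initial value in a diffuse algebra $\A_0$ containing $a$ and $\sigma$.

For \eqref{inner} we obtain a complete answer (Theorem~\ref{T1}). No condition is needed if $p<\frac12$. If $p=\frac12$, the condition is that $4a-\varphi(\sigma^{2\theta})\sigma^{2-2\theta}$ be nonnegative and nonzero. When this operator vanishes, every solution reaches the boundary in finite time. After adding to the drift a nonzero projection, however small its trace, no solution does.

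For \eqref{outer} the answer is different. No inequality $a\ge K\sigma^2$ with a universal constant $K$ is sufficient, even if $a,\sigma$ are functions of $X(0)$ (Corollary~\ref{C1}). Thus the main theorem of \cite{FPS} fails for operator $\sigma$, although its case of constant scalar coefficients, which is the one used in \cite{SW,NPWYZ}, is true. If $\A_0$ is a factor we find the exact condition (Theorem~\ref{T2}). If $\A_0$ is commutative, as in \cite{FPS}, we locate the critical size of $\sigma$ within a factor $7.5$, and exactly in a limiting regime (Theorem~\ref{T3}). The exact condition for general commuting coefficients remains open.

The sufficiency proofs rest on a barrier principle for free It\^o processes with adapted coefficients. Its elementary step is the Fock space factorization behind Lehner's formula for spectral edges \cite{Lehner} (see \cite{BKNPW} for a recent treatment), combined with an inequality form of subordination \cite{Biane,Voiculescu}. Moving a barrier while controlling a resolvent is an idea familiar from \cite{BSS}. The first two necessary conditions in Lemma~\ref{short} are free counterparts of the boundary conditions in \cite{CFMT}.

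\section{Free Probability and Free Stochastic Calculus}\label{prelim}

Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$, and let $(\A_t)_{t\ge0}$ be an increasing family of unital von Neumann subalgebras. We write $E_t$ for the trace-preserving conditional expectation onto $\A_t$, $\|\cdot\|$ for the operator norm, and $\|x\|_2=\varphi(x^*x)^{1/2}$. For a subalgebra $\mathcal B$, the symbol $\mathcal B_+$ denotes its \emph{strictly positive}, that is, positive and invertible, elements. An algebra is \emph{diffuse} if it has no minimal projections. If $\A_0$ is diffuse and $x\in\A_0$ is self-adjoint, then subprojections of the spectral projections of $x$ give nonzero projections $q_n\in\A_0$ with
\begin{equation}\label{diffuse}
\varphi(q_n)\to0,\qquad \varphi(q_nx)/\varphi(q_n)\to\min\operatorname{spec}x .
\end{equation}

\begin{definition}
A \emph{free Brownian motion} is a self-adjoint process with $W(0)=0$ and $W(t)\in\A_t$, such that for $h>0$ the increment $W(t+h)-W(t)$ is free from $\A_t$ and centered semicircular of variance $h$.
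\end{definition}

In particular $\varphi(xW(t)yW(t))=t\varphi(x)\varphi(y)$ for $x,y\in\A_0$. We use the following facts from \cite{BS}. For adapted norm-continuous processes $A,B$, the integral $\int_0^tA\,\dd W\,B$ is the norm limit of its left-point Riemann sums, uniformly on compact time intervals. It is annihilated by $E_0$ and satisfies the free Burkholder--Gundy inequality
\begin{equation}\label{BG}
\Big\|\int_0^tA\,\dd W\,B\Big\|^2\le 8\int_0^t\|A(\tau)\|^2\|B(\tau)\|^2\,\dd\tau .
\end{equation}
The product rule holds with $\dd W\,x\,\dd W=\varphi(x)\,\dd t$ for adapted $x$.

\begin{definition}
A \emph{free It\^o process} is an adapted self-adjoint process of the form
\[
\dd Y=\beta\,\dd t+\sum_{i=1}^{2m}A_i\,\dd W\,B_i,\qquad (A_{m+i},B_{m+i})=(B_i^*,A_i^*)\quad(1\le i\le m),
\]
where $\beta=\beta^*$, $A_i$ and $B_i$ are adapted and norm-continuous. We call $\beta$ its \emph{drift} and
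\[
\eta_t(r)=\sum_{i,j=1}^{2m}\varphi\big(A_i(t)^*rA_j(t)\big)B_i(t)^*B_j(t),\qquad r\in\A_t,
\]
its \emph{covariance}. Thus $\dd Y\,r\,\dd Y=\eta_t(r)\,\dd t$.
\end{definition}

For the noise $A\,\dd W\,B+B^*\,\dd W\,A^*$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\eta_t(r)\le(1+\lambda)\,\varphi(A^*rA)\,B^*B+(1+\lambda^{-1})\,\varphi(BrB^*)\,AA^*\qquad(r\ge0,\ \lambda>0).
\end{equation}

\begin{lemma}[Free It\^o formula for the inverse]\label{ito}
If a free It\^o process $Y$ takes values in $\A_+$, then $R=Y^{-1}$ satisfies
$\frac{\dd}{\dd t}\varphi(R)=-\varphi\big(R^2(\beta-\eta_t(R))\big)$.
\end{lemma}

\begin{proof}
On a compact time interval write $R=M^{-1}\sum_{n\ge0}(1-Y/M)^n$ with $M>\sup\|Y\|$, and apply the product rule to each term. All resulting series converge geometrically, and they sum to $\dd R=-R\,\dd Y\,R+R\,\eta_t(R)R\,\dd t$. Now take the trace.
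\end{proof}

We also need the standard Fock model of a semicircular element (see \cite{Shl}). Let $S$ be a standard semicircular element free from a von Neumann subalgebra $\mathcal B$. The algebra generated by $\mathcal B$ and $S$ acts faithfully on its $L_2$-space, which can be identified with $\bigoplus_{n\ge1}L_2(\mathcal B)^{\otimes n}$. Here $\mathcal B$ acts on the first tensor factor and $S=\ell+\ell^*$, where $\ell\xi=1\otimes\xi$. The projection $\Pi$ onto the first summand commutes with $\mathcal B$, and
\begin{equation}\label{fock}
\ell^*y\ell=\varphi(y),\qquad \Pi\ell=0,\qquad \Pi x\Pi=E_{\mathcal B}(x)\Pi
\end{equation}
for $y\in\mathcal B$ and $x$ in the generated algebra.

From now on $a,\sigma\in(\A_0)_+$, and $b\ge0$ is a scalar. A \emph{nonnegative solution} of \eqref{outer} or \eqref{inner} is an adapted norm-continuous process $X\ge0$ satisfying the corresponding integral equation.

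\begin{remark}\label{standard}
We shall use two standard reductions.
\begin{enumerate}
\item Fractional powers are Lipschitz in norm on $\{x\ge\eps\}$ for each $\eps>0$. By \eqref{BG} and Picard iteration, as in \cite{Kargin}, each $X_0\in(\A_0)_+$ therefore has a unique maximal solution in $C([0,T_*[,\A_+)$. In both equations the noise coefficients are $O(\|X\|^{1/2})$. Hence \eqref{BG} and Gronwall's lemma bound every nonnegative solution on bounded intervals, in terms of $\|X_0\|$ and the coefficients, and make it $\frac12$-H\"older there. So if $T_*<\infty$, then $X$ extends to a nonnegative solution on $[0,T_*]$, and $X(T_*)$ is not invertible.
\item For $b>0$ put $\hat t=(\exp(bt)-1)/b$. Then $\hat W(\hat t)=\int_0^t\exp(b\tau/2)\,\dd W(\tau)$ is a free Brownian motion for the reparametrized filtration. If $X$ has drift $\beta$ and covariance $\eta_t$, then $\hat X(\hat t)=\exp(bt)X(t)$ has drift $\beta+bX$ and covariance $r\mapsto\eta_t(\exp(bt)r)$. The noise in \eqref{outer} and \eqref{inner} is homogeneous of degree $\frac12$ in $X$, so $\hat X$ solves the same equation with $b=0$. In questions of global existence we may therefore assume $b=0$.
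\end{enumerate}
\end{remark}

\section{Free CIR equations with operator coefficients}

In the scalar theory, \eqref{feller} characterizes the coefficients for which no positive starting point leads to zero. We look for the coefficients with the corresponding property in the free setting.

\begin{definition}
Equation \eqref{outer} or \eqref{inner} is \emph{globally positive} if for every $X_0\in(\A_0)_+$ it has a solution $X\in C([0,\infty[,\A_+)$ with $X(0)=X_0$.
\end{definition}

Our main results are the following three theorems.

\begin{theorem}\label{T1}
Let $\A_0$ be diffuse and $0\le\theta\le1$, and put $a_*=\frac14\varphi(\sigma^{2\theta})\sigma^{2-2\theta}$.
\begin{enumerate}
\item For $0<p<\frac12$, equation \eqref{inner} is globally positive for all $a,\sigma\in(\A_0)_+$.
\item For $p=\frac12$, it is globally positive if and only if $a\ge a_*$ and $a\ne a_*$. If $a=a_*$, then $T_*<\infty$ for every $X_0\in(\A_0)_+$.
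\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $\A_0$ be a II$_1$ factor. Then \eqref{outer} is globally positive if and only if $\sigma$ is a scalar, $4a\ge\sigma^2$ and $4a\ne\sigma^2$.
\end{theorem}

\begin{theorem}\label{T3}
Let $\A_0$ be commutative and diffuse, and put
\[
P=\|\sigma\|\,\|a^{-1/2}\|_2,\qquad Q=\|\sigma\|_2\,\|a^{-1/2}\| .
\]
\begin{enumerate}
\item If $P+Q<1/\sqrt2$, then \eqref{outer} is globally positive.
\item If \eqref{outer} is globally positive, then $Q\le2$ and $P^2\le4+PQ$. In particular
\[
P+Q\le3+\sqrt5\qquad\text{and}\qquad P+Q\le2+2\min(P,Q).
\]
\item For every $\rho_0\in\,]0,1[$ there is $m_0>0$, depending only on $\rho_0$, such that \eqref{outer} is globally positive whenever $P+Q\le2\rho_0$ and $\min(P,Q)\le m_0$.
\end{enumerate}
\end{theorem}

By the last two statements, the threshold is asymptotically $P+Q=2$ as $\min(P,Q)\to0$. This regime occurs, for example, when $a$ is a scalar and the volatility is concentrated on a projection of small trace.

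We first prove the barrier principle (Proposition~\ref{barrier}). It yields a boundary test for general free It\^o processes (Proposition~\ref{test}), which we apply to \eqref{inner}. It also yields a comparison of the solution of \eqref{outer} with its conditional mean (Lemma~\ref{compare}). The necessary conditions come from solutions started near a projection (Lemma~\ref{short}). The theorems are proved after these four steps.

\begin{proposition}[Barrier principle]\label{barrier}
Let $Y$ be a free It\^o process on $[t_0,t_1]$ with $Y(t_0)\in\A_+$. Suppose that $\beta(t)\ge\eta_t(r)$ whenever $t\in[t_0,t_1]$ and $r\in(\A_t)_+$ satisfy
\begin{equation}\label{adm}
r^{-1}\ge Y(t),\qquad E_{t_0}(r)\le Y(t_0)^{-1}.
\end{equation}
Then $Y(t_1)\ge0$.
\end{proposition}

\begin{proof}
1. We begin with a single time step. Fix $t$ and $h>0$, and put
\[
\Delta(t)=\sum_iA_i(t)\big(W(t+h)-W(t)\big)B_i(t).
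\]
Let $y,y'\in(\A_t)_+$ satisfy $y'\ge y+h\eta_t(y^{-1})+\eps$ for some $\eps>0$. We claim that
\begin{equation}\label{step}
x:=y'+\Delta(t)\in\A_+\qquad\text{and}\qquad E_t(x^{-1})\le y^{-1}.
\end{equation}
Use the Fock model with $\mathcal B=\A_t$ and $W(t+h)-W(t)=\sqrt h(\ell+\ell^*)$, and set $L=\sqrt h\sum_iA_i(t)\ell B_i(t)$. The symmetry of the list $(A_i,B_i)$ gives $\Delta(t)=L+L^*$. By \eqref{fock} we have $L^*y^{-1}L=h\eta_t(y^{-1})$ and $\Pi L=0$. Since $\Pi$ commutes with $y$,
\[
x-\eps\ \ge\ (y+L)^*y^{-1}(y+L)\ \ge\ (y+L)^*\Pi y^{-1}\Pi(y+L)\ =\ y\Pi .
\]
Thus $x\ge\eps$ and $\|y^{1/2}\Pi x^{-1/2}\|\le1$. The second inequality gives $y^{1/2}\Pi x^{-1}\Pi y^{1/2}\le1$, and \eqref{step} follows from \eqref{fock}.

2. Fix $\delta>0$. Put $h=(t_1-t_0)/n$ and $\tau_k=t_0+kh$, and define
\[
y_0=Y(t_0)+\delta,\qquad y_{k+1}=y_k+h\big(\beta(\tau_k)+\delta\big)+\Delta(\tau_k).
\]
For large $n$ the Riemann sums of $\dd Y$ are uniformly within $\delta$ of the integrals, so that
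\begin{equation}\label{riemann}
Y(\tau_k)\le y_k\le Y(\tau_k)+\delta(2+t_1-t_0),\qquad 0\le k\le n .
\end{equation}
We show by induction that $y_k\in(\A_{\tau_k})_+$ and $E_{t_0}(y_k^{-1})\le Y(t_0)^{-1}$. This is clear for $k=0$. If it holds for $k$, then $r=y_k^{-1}$ satisfies \eqref{adm} at time $\tau_k$, and hence $\beta(\tau_k)\ge\eta_{\tau_k}(y_k^{-1})$. By \eqref{step} with $\eps=h\delta$, the operator $y_{k+1}$ is strictly positive and $E_{\tau_k}(y_{k+1}^{-1})\le y_k^{-1}$. Applying $E_{t_0}$ completes the induction.

Now \eqref{riemann} gives $Y(t_1)\ge-\delta(2+t_1-t_0)$, and we let $\delta\to0$.
\end{proof}

The next result turns nonnegativity into a spectral gap. It makes no commutativity assumption.

\begin{proposition}[Free Feller test]\label{test}
Let $X\ge0$ be a free It\^o process on $[0,T]$, and let $\eps,C>0$ and $b\ge0$. Suppose that
\begin{equation}\label{H}
\beta(t)-\eta_t(r)\ge\eps-bX(t)-C\varphi(r)\big(X(t)+\zeta\big)
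\end{equation}
for all $t\in[0,T]$, all $r\in(\A_t)_+$ and all scalars $\zeta\ge0$ with $X(t)\le r^{-1}+\zeta$. Then
\[
X(t)\ge c\int_0^t\exp(-b\tau)\,\dd\tau,\qquad t\in[0,T],
\]
where $c>0$ depends only on $\eps$ and $C$.
\end{proposition}

\begin{proof}
The time change of Remark~\ref{standard} turns \eqref{H} into the same condition with $b=0$ and the same $\eps,C$. So let $b=0$. We have to show that $X(t)\ge ct$.

1. We first bound the spectral mass near zero by the method of characteristics. For $\delta>0$ put $Z=\delta(X(t)+\delta)^{-1}$ and $\Phi(t,\delta)=\varphi(Z)$. Then $0\le Z\le1$, the function $\Phi$ is $C^1$, and $\delta\,\partial_\delta\Phi=\varphi(Z-Z^2)$. Apply Lemma~\ref{ito} to $X+\delta$, and \eqref{H} with $r=(X(t)+\delta)^{-1}$ and $\zeta=0$. With $K=\eps+C$ this gives
\[
\delta\,\partial_t\Phi\le-\eps\varphi(Z^2)+C\varphi(Z)\varphi(Z-Z^2)\le-\eps\Phi+K\delta\,\partial_\delta\Phi .
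\]
Along the line $\delta(\tau)=\delta+K(t-\tau)$ we obtain $\frac{\dd}{\dd\tau}\log\Phi(\tau,\delta(\tau))\le-\eps/\delta(\tau)$. Since $\Phi\le1$, integration over $[0,t]$ yields
\begin{equation}\label{mass}
\Phi(t,\delta)\le(1+Kt/\delta)^{-\eps/K}.
\end{equation}

2. Choose $N>0$ with $(1+KN)^{-\eps/K}\le\eps/(12C)$, and let $c=(N+4/\eps)^{-1}$. Given $t_1\in\,]0,T]$, put
\[
\delta=ct_1,\qquad t_0=N\delta,\qquad \mu=\frac{\eps}{4\delta}=\frac1{t_1-t_0}.
\]
On $[t_0,t_1]$ consider
\[
Y(t)=\psi(t)\big(X(t)+z(t)\big),\qquad \psi(t)=\exp(\mu(t-t_0)),\qquad z(t)=\delta-\tfrac\eps2(t-t_0).
\]
Here $1\le\psi\le3$, and $z$ decreases from $\delta$ to $-\delta$. The drift of $Y$ is $\psi\,(\beta-\eps/2+\mu(X+z))$, and its covariance is $r\mapsto\psi\,\eta_t(\psi r)$.

Let $r$ satisfy \eqref{adm}. Then $X(t)\le(\psi r)^{-1}+\delta$, and \eqref{mass} gives $C\varphi(\psi r)\le3C\,\Phi(t_0,\delta)/\delta\le\mu$. Hence by \eqref{H},
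\[
\beta-\tfrac\eps2+\mu(X+z)-\eta_t(\psi r)\ \ge\ \tfrac\eps2+\mu(X-\delta)-\mu(X+\delta)\ =\ 0 .
\]
Proposition~\ref{barrier} yields $Y(t_1)\ge0$, that is, $X(t_1)\ge\delta=ct_1$.
\end{proof}

For \eqref{outer} the covariance contains the term $\varphi(r)\sigma X\sigma$, and $\sigma X\sigma$ need not be dominated by a fixed multiple of $X$. We therefore use the barrier principle directly. In the setting of Theorem~\ref{T3}, put $s=\sigma/2$, $\rho=(P+Q)/2$ and
\[
f=\frac{P+Q}{P}\,\varphi(a^{-1})\,s^2,\qquad g=\frac{P+Q}{Q}\,\varphi(s^2)\,a^{-1},\qquad
\omega_1(x)=\frac{\varphi(a^{-1}x)}{\varphi(a^{-1})},\qquad \omega_2(x)=\frac{\varphi(s^2x)}{\varphi(s^2)} .
\]
Then $\omega_1,\omega_2$ are states on $\A_0$. Since $\varphi(\sigma^2a^{-1})\le\min(P^2,Q^2)\le PQ$, we have
\begin{equation}\label{fg}
\|f\|=\frac{\rho P}2,\qquad \|g\|=\frac{\rho Q}2,\qquad \|f\|+\|g\|=\rho^2,\qquad \omega_1(f)\le\|g\|,\qquad \omega_2(g)\le\|f\| .
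\end{equation}

\begin{lemma}\label{compare}
Let $\A_0$ be commutative and $b=0$. Let $X$ be a nonnegative solution of \eqref{outer} on $[0,T]$ with $X_0\in(\A_0)_+$, and put $D(t)=X_0+ta$. If $u,\gamma\in(\A_0)_+$ and $X\le uD$ on $[0,T]$, then
\[
(1-\Gamma)D\le X\le(1+\Gamma)D\quad\text{on }[0,T],
\]
where $\Gamma=\Gamma(u,\gamma)=\gamma+\omega_1(\gamma^{-1})\,uf+\omega_2(u\gamma^{-1})\,g$.
\end{lemma}

\begin{proof}
The hypothesis passes to shorter intervals, so it suffices to treat the endpoint $T>0$. The two processes
\[
Y_\pm(t)=\Big(\gamma+\frac tT(\Gamma-\gamma)\Big)D(T)\pm\big(X(t)-D(t)\big)
\]
start at $\gamma D(T)$, have drift $(\Gamma-\gamma)D(T)/T$, and have the same covariance as $X$. By \eqref{CS} with $A=s\sqrt X$, $B=1$ and $\lambda=P/Q$,
\[
\eta_t(r)\le\frac{P+Q}{Q}\,\varphi(sXsr)+\frac{P+Q}{P}\,\varphi(r)\,sXs .
\]
Let $r\ge0$ and $E_0(r)\le(\gamma D(T))^{-1}$. From $sX(t)s\le s^2uD(T)$ and $D(T)\ge Ta$ we get
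\[
\varphi(r)\le\frac{\varphi(a^{-1}\gamma^{-1})}{T},\qquad
\varphi(sXsr)\le\varphi(s^2u\gamma^{-1})\le\varphi(s^2u\gamma^{-1})\,\frac{a^{-1}D(T)}{T}.
\]
Therefore $\eta_t(r)\le(\Gamma-\gamma)D(T)/T$, and Proposition~\ref{barrier} gives $Y_\pm(T)\ge0$.
\end{proof}

We turn to necessary conditions. For the rest of the paper we write
\[
s=\tfrac12\sigma,\qquad \sigma_1=\tfrac12\sigma^\theta,\qquad \sigma_2=\sigma^{1-\theta},\qquad\text{so that}\quad a_*=\varphi(\sigma_1^2)\sigma_2^2 .
\]

\begin{definition}
A projection $e\in\A_0$ is \emph{viable} for an equation if it is a norm limit of initial values from which the equation has a nonnegative solution on $[0,\infty[$.
\end{definition}

If an equation is globally positive, then every projection in $\A_0$ is viable.

\begin{lemma}\label{short}
Let $e\in\A_0$ be a projection and $q=1-e$.
\begin{enumerate}
\item If $e$ is viable for \eqref{outer}, then $e\sigma=\sigma e$ and $\varphi(qa)\ge\varphi(es^2)\varphi(q)$.
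\item If $e$ is viable for \eqref{inner} with $p=\frac12$, then $\varphi(qa)\ge\varphi(e\sigma_1^2)\varphi(q\sigma_2^2)$.
\item If $\A_0$ is commutative and $e$ is viable for \eqref{outer}, then every self-adjoint $k\in q\A_0$ satisfies
\[
\varphi(e)\big(1+\varphi(ak^2)\big)\ge\varphi(es)\,\varphi(k)\big(2-\varphi(sk)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $b=0$. For each $t\in\,]0,1]$ choose a nonnegative solution with $\|X_0-e\|\le t^2$. Operator errors below are measured in norm, and all errors are uniform in $\tau\in[0,t]$ as $t\to0$.

By Remark~\ref{standard}, $X(\tau)=e+O(t^{1/2})$. Since $\|\sqrt x-\sqrt y\|\le\|x-y\|^{1/2}$ for $x,y\ge0$, also $\sqrt{X(\tau)}=e+O(t^{1/4})$. Inserting this into the equation and using \eqref{BG}, we find
\begin{equation}\label{expand}
X(\tau)=e+AW(\tau)B+B^*W(\tau)A^*+O(t^{3/4}),\qquad E_0X(\tau)=e+\tau a+O(t^2).
\end{equation}
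Here $(A,B)=(se,1)$ for \eqref{outer}, and $(A,B)=(e\sigma_1,\sigma_2)$ for \eqref{inner}.

\emph{Statements 1 and 2.} For \eqref{outer}, positivity of $qX(t)q$ gives
\[
H(t):=qseW(t)q+qW(t)esq\ge-O(t^{3/4}).
\]
The distribution of $t^{-1/2}H(t)$, and hence its spectrum, does not depend on $t$. So $H(1)\ge0$. As $\varphi(H(1))=0$, we get $H(1)=0$. Since $\varphi(qse)=0$, we have $\|H(1)\|_2^2=2\varphi(q)\|qse\|_2^2$. Thus $qse=0$, and $e$ commutes with $\sigma$.

Consequently $A=eA$ for both equations. Put $U=AW(t)Bq$. Then $U=eUq$ and $U=O(t^{1/2})$, and \eqref{expand} gives $qX(t)e=U^*+O(t^{3/4})$. Therefore
\[
0\le\varphi\big((q-U)^*X(t)(q-U)\big)=t\varphi(qa)-2\|U\|_2^2+\|U\|_2^2+O(t^{5/4}).
\]
Since $\|U\|_2^2=t\varphi(A^*A)\varphi(qB^*B)$, both inequalities follow on dividing by $t$ and letting $t\to0$.

\emph{Statement 3.} Let $M=\sup_{\tau\le t}\|qX(\tau)q\|=\sup_{\tau\le t}\|q\sqrt{X(\tau)}\|^2$. Compress \eqref{outer} by $q$ and use $qs=sq$ together with \eqref{BG}. This gives $M\le O(t)+O(\sqrt{tM})$, so $M=O(t)$. It follows that
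\begin{equation}\label{root}
q\sqrt{X(\tau)}\,e=qX(\tau)e-q\sqrt{X(\tau)}\big(\sqrt{X(\tau)}-e\big)e=qW(\tau)es+O(t^{3/4}).
\end{equation}
Put $V(\tau)=kW(\tau)e$, and note that $V^*e=0$. The product rule, \eqref{expand} and \eqref{root} give
\begin{align*}
\frac{\dd}{\dd\tau}\varphi(V^*XV)
&=\varphi(V^*aV)+\varphi(e)\varphi(k^2X)+2\varphi(k)\operatorname{Re}\varphi\big(V^*s\sqrt X\,e\big)\\
&=2\tau\big[\varphi(e)\varphi(ak^2)+\varphi(k)\varphi(sk)\varphi(es)\big]+O(t^{5/4}).
\end{align*}
By \eqref{expand} we also have $\varphi(eX(t)V(t))=t\varphi(es)\varphi(k)+O(t^{5/4})$. For $\xi=e-V(t)/t$ we obtain
\[
0\le\varphi(\xi^*X(t)\xi)=\varphi(e)-2\varphi(es)\varphi(k)+\varphi(e)\varphi(ak^2)+\varphi(k)\varphi(sk)\varphi(es)+O(t^{1/4}),
\]
and we let $t\to0$.
\end{proof}

We now return to the main theorems. By Remark~\ref{standard} we take $b=0$ in the equations. To prove global positivity it is enough to show that $X(T)$ is invertible whenever $X$ is a nonnegative solution on $[0,T]$ with $X_0\in(\A_0)_+$.

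\begin{proof}[Proof of Theorem~\ref{T1}]
The noise in \eqref{inner} corresponds to $A=X^p\sigma_1$ and $B=\sigma_2X^{1/2-p}$. Let $r\in(\A_t)_+$ and $\zeta\ge0$ satisfy $w:=r^{-1}+\zeta-X(t)\ge0$. Then
\begin{equation}\label{rXr}
r^{1/2}Xr^{1/2}=1+\zeta r-r^{1/2}wr^{1/2}.
\end{equation}

1. \emph{The case $p<\frac12$.} By \eqref{CS} with $\lambda=1$ and $C_1=2\|\sigma_1\|^2\|\sigma_2\|^2$,
\[
\eta_t(r)\le C_1\big(\varphi(X^{2p}r)X^{1-2p}+\varphi(X^{1-2p}r)X^{2p}\big).
\]
Choose $\eps>0$ with $a\ge2\eps$. As $0<2p<1$, Young's inequality provides $C\ge\eps$ such that
\[
C_1\big(y^{2p}x^{1-2p}+y^{1-2p}x^{2p}\big)\le\eps y+Cx\qquad\text{for all }x,y\ge0 .
\]
For fixed $x$, substitute $X$ for $y$ and apply the positive functional $\varphi(\,\cdot\,r)$. Then substitute $X$ for $x$. Together with \eqref{rXr} this gives
\[
\eta_t(r)\le\eps\varphi(Xr)+C\varphi(r)X\le\eps+C\varphi(r)(X+\zeta).
\]
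So \eqref{H} holds, and $X(T)$ is invertible by Proposition~\ref{test}.

2. \emph{The case $p=\frac12$ with $a-a_*\in\A_+$.} Since $\A$ is finite, the polar decomposition of $X^{1/2}r^{1/2}$ provides a unitary $v$ with $X^{1/2}rX^{1/2}=v\,r^{1/2}Xr^{1/2}\,v^*$. By \eqref{rXr},
\[
\varphi(A^*rA)=\varphi\big(\sigma_1^2X^{1/2}rX^{1/2}\big)\le\varphi(\sigma_1^2)+\|\sigma_1\|^2\zeta\varphi(r)-\|\sigma_1^{-1}\|^{-2}\varphi(rw).
\]
Put $\kappa=\|\sigma_1^{-1}\|^{-2}\|\sigma_2^{-1}\|^{-2}$. For every $\lambda>0$, inequality \eqref{CS} now gives
\begin{equation}\label{key}
\eta_t(r)\le(1+\lambda)a_*-\kappa\varphi(rw)+C_\lambda\varphi(r)(X+\zeta),
\end{equation}
where $C_\lambda=(1+\lambda+\lambda^{-1})\|\sigma_1\|^2\|\sigma_2\|^2$. Dropping the term with $\varphi(rw)\ge0$ and taking $\lambda$ small, we obtain \eqref{H}. Again $X(T)$ is invertible.

3. \emph{The case $p=\frac12$ with $\alpha:=a-a_*\ge0$ and $\alpha\ne0$.} We apply the test twice, first to $X+\alpha$. This process has the same drift and covariance as $X$. Let $M=\sup_{[0,T]}\|X\|$. If $X(t)+\alpha\le r^{-1}+\zeta$, then $w\ge\alpha$ and $r^{-1}\le w+M$. By operator monotonicity,
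\[
\varphi(rw)\ge\varphi\big(w(w+M)^{-1}\big)\ge\varphi\big(\alpha(\alpha+M)^{-1}\big)=:\nu>0 .
\]
For small $\lambda$, inequality \eqref{key} therefore gives
\[
a-\eta_t(r)\ge\tfrac12\kappa\nu-C_\lambda\varphi(r)(X+\alpha+\zeta).
\]
By Proposition~\ref{test} there is $\eps>0$ with $X+\alpha\ge2\eps$ on $[T/2,T]$.

This says that $a\ge a_*+2\eps-X$ on $[T/2,T]$. Choose $\lambda$ anew, so that $\lambda a_*\le\eps$. Then \eqref{key} shows that $X$ itself satisfies \eqref{H} on this interval, with the constant $b$ in \eqref{H} equal to $1$. Proposition~\ref{test}, started at time $T/2$, shows that $X(T)$ is invertible.

4. \emph{Necessity for $p=\frac12$.} If the equation is globally positive, Lemma~\ref{short}(2) gives, for every projection $q\in\A_0$,
\[
\varphi\big(q(a-a_*)\big)\ge-\varphi(q\sigma_1^2)\varphi(q\sigma_2^2)\ge-\|\sigma_1\|^2\|\sigma_2\|^2\varphi(q)^2 .
\]
By \eqref{diffuse} this forces $a\ge a_*$.

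Finally let $a=a_*$, and put $R=X^{-1}$ on $[0,T_*[$. Since $\sigma_1\sigma_2=\sigma_2\sigma_1=s$,
\[
\eta_t(R)=a_*+\varphi(\sigma_2^2R)\,X^{1/2}\sigma_1^2X^{1/2}+\varphi(sR^{1/2})\big(sX^{1/2}+X^{1/2}s\big).
\]
Lemma~\ref{ito} yields
\[
\frac{\dd}{\dd t}\varphi(R)=\varphi(\sigma_1^2R)\varphi(\sigma_2^2R)+2\varphi(sR^{1/2})\varphi(sR^{3/2})\ge\kappa\varphi(R)^2 .
\]
Hence $T_*\le1/(\kappa\varphi(X_0^{-1}))<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
If \eqref{outer} is globally positive, then by Lemma~\ref{short}(1) the operator $\sigma$ commutes with every projection of $\A_0$. As $\A_0$ is a factor, $\sigma$ is a scalar. For scalar $\sigma$, equation \eqref{outer} coincides with \eqref{inner} for $p=\frac12$, and $a_*=\sigma^2/4$. A II$_1$ factor is diffuse, so Theorem~\ref{T1} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
1. Let $u_0\ge1$ be the smallest scalar with $X\le u_0D$ on $[0,T]$. For the scalar $\gamma=\rho\sqrt{u_0}$, formula \eqref{fg} gives $\Gamma(u_0,\gamma)\le2\rho\sqrt{u_0}$. By Lemma~\ref{compare},
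\begin{equation}\label{u0}
u_0\le1+2\rho\sqrt{u_0},\qquad X(T)\ge\big(1-2\rho\sqrt{u_0}\big)D(T).
\end{equation}
If $2\rho=P+Q<1/\sqrt2$, the first inequality forces $u_0<2$. The second then shows that $X(T)$ is invertible.

2. Apply Lemma~\ref{short}(1) with $q=q_n$ from \eqref{diffuse} for $x=a$. In the limit we get $a\ge\varphi(s^2)$, which is $Q\le2$.

Next take projections $e_n$ from \eqref{diffuse} for $x=-s$. Given a self-adjoint $k\in\A_0$, apply Lemma~\ref{short}(3) to $e_n$ and $(1-e_n)k$. Dividing by $\varphi(e_n)$ and letting $n\to\infty$ gives
\[
1+\varphi(ak^2)\ge\|s\|\,\varphi(k)\big(2-\varphi(sk)\big).
\]
For $k=a^{-1}/(\|s\|\varphi(a^{-1}))$ this reads $P^2\le4+\|\sigma\|\varphi(\sigma a^{-1})$. By Cauchy--Schwarz the last term is at most $PQ$. Finally, $P^2\le4+PQ$ implies $P\le2+Q$, and together with $Q\le2$ it implies $P\le1+\sqrt5$. The two bounds on $P+Q$ follow.

3. Since $\rho\le\rho_0<1$, we have $f,g\le\rho_0^2$, and \eqref{u0} gives $X\le6D$. Fix $\eps\in\,]0,\frac1{10}]$ so small that
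\[
\vartheta:=\eps+\rho_0^2\,\frac{1+8\eps}{1-5\eps}<1 .
\]
Below, $o(1)$ denotes scalar bounds which depend only on $\eps$ and $\min(P,Q)$ and tend to zero with $\min(P,Q)$. We use Lemma~\ref{compare} once to improve the upper bound and once more for the lower bound.

Suppose first that $Q\le P$, and let $e$ be the spectral projection of $f$ for $]\eps^2,\infty[$. By \eqref{fg}, $\|g\|\le o(1)$ and $\omega_1(e)\le o(1)$. For $\gamma_0=\eps e+\eps^{-1}(1-e)$ we get $\Gamma(6,\gamma_0)\le\gamma_0+6\eps+o(1)$. So if $Q$ is small, then $X\le uD$ with $u=1+\gamma_0+7\eps$. This $u$ satisfies
\[
uf\le\rho_0^2(1+8\eps)\,e+2\eps\,(1-e).
\]
Now take
\begin{equation}\label{gamma}
\gamma=\eps e+(1-5\eps)(1-e).
\end{equation}
Then $\omega_1(\gamma^{-1})\le(1-5\eps)^{-1}+o(1)$, and therefore
\begin{equation}\label{final}
\Gamma(u,\gamma)\le\vartheta e+(1-\eps)(1-e)+o(1).
\end{equation}

Suppose next that $P<Q$, and let $e$ be the spectral projection of $g$ for $]\eps^2,\infty[$. Now $\|f\|\le o(1)$ and $\omega_2(e)\le o(1)$. We get $\Gamma(6,\eps)\le\eps+6g/\eps+o(1)$. So if $P$ is small, then $X\le uD$ with $u=1+2\eps+6g/\eps$. Since $u(1-e)\le1+8\eps$, the choice \eqref{gamma} gives
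\[
\omega_2(u\gamma^{-1})\le\frac{1+8\eps}{1-5\eps}+o(1).
\]
Together with $g\le\rho_0^2e+\eps^2(1-e)$ this gives \eqref{final} again.

In both cases $\|\Gamma(u,\gamma)\|<1$ once $\min(P,Q)$ is below a constant depending only on $\rho_0$. Then $X(T)$ is invertible by Lemma~\ref{compare}.
\end{proof}

We finish with two corollaries. The first shows that for \eqref{outer} the Feller inequality is neither sufficient nor necessary, whatever constant is put into it.

\begin{corollary}\label{C1}
Let $\A_0$ be commutative and diffuse, and let $K>0$ and $b\ge0$.
\begin{enumerate}
\item Let $e\in\A_0$ be a projection of trace $\frac12$, let $N>\sqrt{8K}$, and put
\[
\sigma=Ne+(1-e),\qquad a=K\sigma^2,\qquad X_0=e+\delta(1-e).
\]
For all sufficiently small $\delta>0$, equation \eqref{outer} has no nonnegative solution on $[0,\infty[$ starting at $X_0$.
\item There are $a,\sigma\in(\A_0)_+$ for which \eqref{outer} is globally positive although $a\ge K\sigma^2$ fails.
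\end{enumerate}
\end{corollary}

\begin{proof}
1. For $q=1-e$ we have $\varphi(qa)=K/2<N^2/16=\varphi(es^2)\varphi(q)$. By Lemma~\ref{short}(1), $e$ is not viable.

2. Take $\sigma=a^{-1/2}=Ne+\delta(1-e)$ with a projection $e\ne0$, where $KN^4>1$ and $0<\delta<N$. Then $a\ge K\sigma^2$ fails on $e$. On the other hand $P=Q\le N(N^2\varphi(e)+\delta^2)^{1/2}$, so Theorem~\ref{T3}(1) applies when $\varphi(e)$ and $\delta$ are small.
\end{proof}

\begin{remark}
With $K=\frac12$, $N=3$ and $b>0$, the first example satisfies all hypotheses of \cite[Theorem~1]{FPS}: the coefficients are functions of $X_0$, and $2a=\sigma^2$. The last step of the argument in \cite{FPS} deduces invertibility by comparing traces of compressions of $X(t)$ with those of an auxiliary positive process. The traces used there are determined by $E_0X(t)$, which does not depend on $\sigma$. They therefore cannot detect the obstruction in Lemma~\ref{short}.
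\end{remark}

For scalar coefficients under \eqref{feller}, a spectral lower bound depending on the solution and on the time horizon is used in \cite[Lemma~4]{NPWYZ}. Proposition~\ref{test} removes both dependencies, also for operator coefficients.

\begin{corollary}\label{C2}
Let $b>0$. Assume that $0<p<\frac12$, or that $p=\frac12$ and $a-a_*\in\A_+$. There is $c>0$, depending only on $a,\sigma,p,\theta$, such that every nonnegative solution of \eqref{inner}, with invertible or singular initial value, satisfies
\[
X(t)\ge c\,\frac{1-\exp(-bt)}{b}
\]
on its interval of definition.
\end{corollary}

\begin{proof}
Steps 1 and 2 of the proof of Theorem~\ref{T1} use only that $X\ge0$. For the drift $a-bX$ they give \eqref{H} with constants $\eps,C$ depending only on $a,\sigma,p,\theta$.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

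\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{Biane} P.~Biane. Processes with free increments. \emph{Math. Z.} 227, 1998.

\bibitem{BS} P.~Biane and R.~Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields} 112, 1998.

\bibitem{Bru} M.-F. Bru. Wishart processes. \emph{J. Theoret. Probab.} 4, 1991.

\bibitem{CDM} M.~Capitaine and C.~Donati-Martin. Free Wishart processes. \emph{J. Theoret. Probab.} 18, 2005.

\bibitem{CIR} J.~C. Cox, J.~E. Ingersoll and S.~A. Ross. A theory of the term structure of interest rates. \emph{Econometrica} 53, 1985.

\bibitem{CFMT} C.~Cuchiero, D.~Filipovi\'c, E.~Mayerhofer and J.~Teichmann. Affine processes on positive semidefinite matrices. \emph{Ann. Appl. Probab.} 21, 2011.

\bibitem{Feller} W.~Feller. Two singular diffusion problems. \emph{Ann. of Math.} 54, 1951.

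\bibitem{FPS} H.~Fink, H.~Port and G.~Schl\"uchtermann. Free CIR processes. arXiv:1912.11714, 2019. All references are to the arXiv text.

\bibitem{GMM} P.~Graczyk, J.~Ma\l ecki and E.~Mayerhofer. A characterization of Wishart processes and Wishart distributions. \emph{Stochastic Process. Appl.} 128, 2018.

\bibitem{Heston} S.~L. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Rev. Financ. Stud.} 6, 1993.

\bibitem{Kargin} V.~Kargin. On free stochastic differential equations. \emph{J. Theoret. Probab.} 24, 2011.

\bibitem{Lehner} F.~Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 1999.

\bibitem{MP} J.~Ma\l ecki and J.~L. P\'erez. Universality classes for general random matrix flows. arXiv:1901.02841, 2019.

\bibitem{MPS} E.~Mayerhofer, O.~Pfaffel and R.~Stelzer. On strong solutions for positive definite jump diffusions. \emph{Stochastic Process. Appl.} 121, 2011.

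\bibitem{NPWYZ} Y.~Niu, Z.~Peng, J.~Wei, Z.~Yin and D.~Zeng. A positivity-preserving numerical method for the free Cox--Ingersoll--Ross equation. arXiv:2610.39631, 2026.

\bibitem{SW} G.~Schl\"uchtermann and M.~Wibmer. Numerical solution of free stochastic differential equations. arXiv:2210.00348, 2022.

\bibitem{Shl} D.~Shlyakhtenko. $A$-valued semicircular systems. \emph{J. Funct. Anal.} 166, 1999.

\bibitem{Voiculescu} D.~Voiculescu. The coalgebra of the free difference quotient and free probability. \emph{Int. Math. Res. Not.}, 2000.

\bibitem{WY} J.~Wei and Z.~Yin. Well-posedness and stationary distribution of free stochastic differential equations. arXiv:2606.31528, 2026.

\end{thebibliography}
}

\end{document}
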